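# On the Approximability of Trimming Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

To trim a Bayesian network classifier is to keep a subset of its features, within a budget, so that its decisions change as rarely as possible. We study how well this can be done on networks of bounded treewidth and domain size. If the trimmed classifier must threshold its posterior, it is NP-hard to beat the trivial agreement of one half, already for tree-augmented naive Bayes. Without that restriction the answer changes completely. For networks without hidden variables, we give a quasi-polynomial-time algorithm that comes within ε of the best classifier on any affordable feature set, for arbitrary parameters, thresholds and costs. With hidden variables it does so for all but an ε fraction of thresholds. Both qualifications are necessary. Worst-case thresholds with hidden variables are NP-hard, and the exponential time hypothesis rules out a polynomial-time scheme.

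## 1 Introduction

A Bayesian network classifier compares the posterior probability of a class with a threshold. When its features are costly tests, one would like to drop some of them and still make the same decisions. Choi and Van den Broeck [2018] call this *trimming*. They score a feature subset by its *maximum achievable agreement* (MAA), the probability of reproducing the original decision under the best new threshold. To prune their search they introduce the *maximum potential agreement* (MPA), the best agreement of any function of the kept features. They prove that the two coincide for naive Bayes.

Their algorithm is exact and exponential in the worst case. So are its predecessors, which keep the threshold fixed [Chen et al., 2015; Choi et al., 2017]. The natural question is whether trimming becomes tractable, at least approximately, on networks where inference is tractable.

Guarantees for related objectives do not answer this. Krause and Guestrin [2009] optimize the value of information exactly on chains, and show that doing so is $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees. Global probabilistic explanations use a criterion close to the MPA. For these, Bassan et al. [2026] give approximation guarantees under fixed empirical distributions. Koriche and Bounia [2026] treat product distributions, in time exponential in the number of kept features. We know of no earlier approximation guarantee for trimming tree-augmented naive Bayes (TAN) classifiers [Friedman et al., 1997], or any richer class.

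This paper answers the question for bounded treewidth and domain size. The MAA cannot be approximated at all. Its upper bound, the MPA, can be nearly attained in quasi-polynomial time, by a classifier that is easy to evaluate. Hence one can match every re-thresholded classifier to within ε, although finding a good re-thresholded classifier is NP-hard. This parallels the gap between proper and improper learning [Pitt and Valiant, 1988].

The algorithm rests on two ideas. First, the effect of a partial feature selection on the rest of the network is captured by polylogarithmically many numbers. Second, the decision of a network without hidden variables can be simulated along a tree with messages of $O(\log\log N)$ bits, where $N$ is the input size. This needs no assumption on the weights or the margin.

Finally, we prove three lower bounds. They concern the form of the trimmed classifier, the role of hidden variables, and the running time. Each shows that nearly perfect agreement cannot be told from nearly trivial agreement.

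## 2 Achievable and Potential Agreement

Upper case letters denote variables and lower case letters their values. Bold letters denote sets. A network has a class $C\in\{+1,-1\}$, features $\mathbf F$, and possibly further variables, which we call *hidden*. We write $c$ for the event $C=+1$, and $[\cdot]$ for an indicator. For $\mathbf S\subseteq\mathbf F$, let $C_T(\mathbf S)=+1$ if $\Pr(c\mid\mathbf S)\ge T$, and $-1$ otherwise. The original decision is the random variable $Y=C_T(\mathbf F)$, where $T\in[0,1]$.

### 2.1 Example and Motivation

Suppose a clinic records a patient's group $Z$ and runs an expensive test $X$. It uses the threshold $T=0.5$.

| $Z$ | $X$ | $\Pr(Z,X)$ | $\Pr(c\mid Z,X)$ | $Y$ |
|---|---|---|---|---|
| 1 | 0 | 0.4 | 0.40 | − |
| 1 | 1 | 0.1 | 0.90 | + |
| 2 | 0 | 0.4 | 0.55 | + |
| 2 | 1 | 0.1 | 0.05 | − |

Without $X$, the posterior is 0.50 in group 1 and 0.45 in group 2. A threshold can treat the groups alike, for 50% agreement, or accept only group 1, for 20%. Accepting only group 2 gives 80%, but no threshold does this. The better rule predicts the original *decision* rather than the class.

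### 2.2 Formalization

**Definition 1** [Choi and Van den Broeck, 2018]. For $\mathbf S\subseteq\mathbf F$,
$$\mathrm{MAA}(\mathbf S)=\max_{T'}\Pr\big(C_{T'}(\mathbf S)=Y\big),\qquad \mathrm{MPA}(\mathbf S)=\tfrac12+\tfrac12\,\mathbb E\big|\mathbb E[Y\mid\mathbf S]\big|.$$

Each feature has a positive cost, and a subset is *feasible* if its total cost is within a given budget. Let $\mathrm{MAA}^\star\le\mathrm{MPA}^\star$ be the maxima over feasible subsets. No classifier that reads a feasible subset has agreement above $\mathrm{MPA}^\star$.

**Definition 2.** The *voting classifier* on $\mathbf S$ draws $\lceil\varepsilon^{-2}\rceil$ independent completions from $\Pr(\mathbf F\mid\mathbf S)$, applies the original classifier to each, and returns the majority decision.

The input consists of the network, threshold, costs and budget. All numbers are rationals written in binary, and $N$ is the total length. The moral graph has treewidth at most $w$, and each variable has at most $q$ values. We treat $w,q,\varepsilon$, and the margin $\gamma$ below, as constants. The voting classifier then runs in polynomial time. *Polylogarithmic* means $(\log N)^{O(1)}$, and *quasi-polynomial* means $2^{(\log N)^{O(1)}}$.

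**Theorem 1.** *For networks without hidden variables, a randomized quasi-polynomial-time algorithm finds, with probability at least 2/3, a feasible subset whose voting classifier has agreement at least $\mathrm{MPA}^\star-\varepsilon$.*

For hidden variables, let $\mathrm{Near}_\gamma(T)=\Pr\big(|\Pr(c\mid\mathbf F)-T|<\gamma\big)$ be the probability of a borderline instance.

**Theorem 2.** *With hidden variables allowed, the same holds with agreement at least $\mathrm{MPA}^\star-\varepsilon-2\,\mathrm{Near}_\gamma(T)$.*

Note that $\int_0^1\mathrm{Near}_\gamma(T)\,dT\le2\gamma$. Applying Theorem 2 with accuracy $\varepsilon/2$ and $\gamma=\varepsilon^2/8$, and then Markov's inequality, gives the following.

**Corollary 1.** *For every network with hidden variables, the guarantee of Theorem 1 holds for all thresholds outside a set of measure at most $\varepsilon$.*

The next two sections develop these results. Detailed proofs are in the appendix.

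## 3 Searching for a Near-Optimal Trimming

In polynomial time we can compute a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log N)$ [Bodlaender and Hagerup, 1998]. We add $C$ to every bag. The tree has $n=N^{O(1)}$ nodes, and each bag has at most $D=q^{3w+4}$ instantiations.

The *boundary* $\partial v$ of a node $v$ is the intersection of its bag with its parent's bag, and is empty at the root. A *state* $s$ is an instantiation of $\partial v$ of positive probability. The *interior* $\mathbf I_v$ consists of the variables that occur in the subtree of $v$ but not in $\partial v$. We use two standard facts.

- **(T1)** $\mathbf I_v$ is the disjoint union of $\mathrm{bag}(v)\setminus\partial v$ and the interiors of the children of $v$.
- **(T2)** Take nodes none of which is an ancestor of another. Given all variables outside their interiors, these interiors are independent, and the law of each depends only on its own boundary.

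Conditional probabilities can be computed, and conditional distributions sampled, in polynomial time.

Set $k=\lceil\log_2N\rceil^2$ and $\delta=2^{-k}$. An error of $O(\delta)$ at every node then sums to $o(1)$. Inputs of bounded size are solved by exhaustive search.

### 3.1 Separable Functions

The search works with a stand-in for $Y$ that passes little information across each boundary.

**Definition 3.** A function $h$ of the network variables, with values in $[-1,1]$, is *separable* if for every non-root node $v$ there is a function $h_v=\sum_{b=1}^K\varphi_b\psi_b$ such that:

1. $K$ is polylogarithmic, $|h_v|\le1$ almost surely, and $\mathbb E|h-h_v|=O(\delta)$.
2. Each $\varphi_b\in[0,1]$ depends only on $\mathbf I_v\cup\partial v$. Given its arguments, we can toss a coin with this bias in expected polynomial time.
3. Each $\psi_b$ depends only on variables outside $\mathbf I_v$, and $|\psi_b|$ has a known quasi-polynomial bound.

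Bayes' rule has a similar decomposition, however small the probabilities in the network are.

**Proposition 1.** *Let $v$ be a non-root node and $J=(k+2)^{2D}$. To each $\mathbf A\subseteq\mathbf I_v$ one can assign polynomial-time computable functions $m_1(\mathbf a),\dots,m_J(\mathbf a)\in[0,1]$. To each $\mathbf O$ disjoint from $\mathbf I_v$ one can assign functions $\lambda_{s,j}(\mathbf o)\in[-2^k,2^k]$. For every such pair $\mathbf A,\mathbf O$, the numbers*
$$\pi_s(\mathbf a,\mathbf o)=\sum_jm_j(\mathbf a)\,\lambda_{s,j}(\mathbf o)$$
*are nonnegative, sum over $s$ to at most 1, and satisfy $\mathbb E\sum_s|\pi_s-\Pr(s\mid\mathbf A,\mathbf O)|=O(\delta)$.*

### 3.2 Signatures

Fix a separable $h$. Fix also a polynomial $p$, of constant degree $r$, with $|p(t)-|t||\le\varepsilon$ on $[-1,1]$. We analyze the search through the smoothed objective
$$\Phi(\mathbf S)=\mathbb E\,p\big(\mathbb E[h\mid\mathbf S]\big).$$
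An expectation conditioned on a null event is taken to be 0.

**Definition 4.** For $\mathbf A\subseteq\mathbf F\cap\mathbf I_v$, let $\xi_{j,b,s}(\mathbf a)=m_j(\mathbf a)\,\mathbb E[\varphi_b\mid\mathbf a,s]$. The *signature* $\mathrm{sig}_v(\mathbf A)$ is the vector of all numbers
$$\mathbb E\big[\xi_{j_1,b_1,s_1}(\mathbf A)\cdots\xi_{j_i,b_i,s_i}(\mathbf A)\;\big|\;\partial v=s_0\big],\qquad 0\le i\le r.$$

A signature has at most $D(JKD+1)^r$ entries, which is polylogarithmic. Each entry has an unbiased estimator in $[0,1]$. We draw $\mathbf a$ given $s_0$. For each factor we independently draw $\mathbf I_v$ given $(\mathbf a,s)$, toss the coin for $\varphi_b$, and multiply by $m_j(\mathbf a)$.

**Proposition 2.** *There is a known quasi-polynomial $\Lambda$ with the following property. For every non-root $v$ and $\mathbf O\subseteq\mathbf F\setminus\mathbf I_v$, there is a vector $\theta$ with $\|\theta\|_1\le\Lambda$ such that, for all $\mathbf A\subseteq\mathbf F\cap\mathbf I_v$,*
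$$\big|\Phi(\mathbf A\cup\mathbf O)-\langle\mathrm{sig}_v(\mathbf A),\theta\rangle\big|=O(\delta).$$

Two partial selections with nearly equal signatures are therefore interchangeable, whatever is selected elsewhere. We only need the cheaper one.

### 3.3 The Search

> **Algorithm 1: MPA-Trim**
>
> **Input:** a trimming instance, and the coins $\varphi_b$ of a separable function
>
> For each node $v$, children before parents:
>
> 1. Form all unions of a subset of $\mathbf F\cap(\mathrm{bag}(v)\setminus\partial v)$ with one member of each child's list. Let the list $\mathcal L_v$ consist of the feasible ones.
> 2. If $v$ is not the root, estimate every entry of every signature to within $\Delta=\delta/\Lambda$. Round the estimates down to multiples of $\Delta$. For each rounded vector, keep in $\mathcal L_v$ only a cheapest set that produced it.
>
> Estimate to within $\varepsilon$ the agreement of the voting classifier of each set in the root list.
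>
> **Output:** the set with the best estimate

Pruning similar partial solutions on a tree decomposition is familiar from influence diagrams [Mauá et al., 2012]. Indexing a dynamic program by moments is familiar from covers of sums of indicators [Daskalakis and Papadimitriou, 2015]. Here a partial solution induces a whole distribution over posteriors, and Proposition 2 is what allows pruning.

**Proposition 3.** *Algorithm 1 runs in expected quasi-polynomial time. With probability $1-o(1)$, the voting classifier of its output has agreement at least $\mathrm{MPA}^\star-\mathbb E|h-Y|-5\varepsilon$.*

The proof applies verbatim with the class $C$ as the target in place of $Y$. Since $C$ lies in every non-root boundary, $h=C$ is separable. We thus also obtain a scheme for classical nonmyopic feature selection.

**Corollary 2.** *With or without hidden variables, a feasible subset whose Bayes accuracy is within $\varepsilon$ of optimal can be found in randomized quasi-polynomial time.*

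## 4 Separable Approximations of a Classifier

### 4.1 Networks Without Hidden Variables

Here $Y$ is the sign of a sum of local log-odds terms. Such classifiers can be approximated by decision diagrams of polynomial size [Chubarian et al., 2025]. That is too large for us, because the search is exponential in the number $K$ of messages. Rounding partial sums to a few significant digits gives short messages when the goal is to estimate a norm [Jayaram and Woodruff, 2019]. It does not preserve a sign, since large terms may cancel.

We instead round each partial sum according to its own distribution.

**Definition 5.** A partition of $\mathbb R$ into finitely many intervals is *$\eta$-fine* for a distribution $\mu$ if its two unbounded intervals have mass at most $\eta/n$, and every other interval $[a,b)$ satisfies
$$\mu[a,b)\le\eta\cdot\min\{\mu(-\infty,a),\ \mu[b,\infty)\}.$$

A continuous distribution has such a partition with $O(\eta^{-1}\log(n/\eta))$ intervals.

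**Proposition 4.** *Let $Z_1,\dots,Z_m$, with $m\le n$, be independent and have continuous distribution functions. Give each an $\eta$-fine partition. Independently for each $i$, draw $Z_i'$ from the law of $Z_i$ conditioned on the interval that contains $Z_i$. Then, for every $\theta$,*
$$\Pr\Big(\big[\textstyle\sum_iZ_i\ge\theta\big]\ne\big[\sum_iZ_i'\ge\theta\big]\Big)=O(\eta^{1/3}),$$
*with an absolute constant.*

This is a noise stability bound in the spirit of Peres [2004], for noise that perturbs every summand. The bound does not grow with $m$. We can therefore round a whole level of the tree at once, and pay for $O(\log N)$ levels instead of $n$ nodes.

**Proposition 5.** *Without hidden variables, we can construct in expected polynomial time, with probability $1-o(1)$, a separable $h$ with $K=O(\log^4N)$ and $\mathbb E|h-Y|\le\varepsilon$.*

### 4.2 Networks With Hidden Variables

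With hidden variables, the log-odds is no longer a sum of local terms. We use a polynomial of the posterior instead.

**Proposition 6.** *Every network has an explicit separable $h$ with $\mathbb E|h-Y|\le\varepsilon+2\,\mathrm{Near}_\gamma(T)$.*

Theorem 1 follows from Propositions 3 and 5, and Theorem 2 from Propositions 3 and 6. In both cases we use accuracy $\varepsilon/6$ throughout, including in the vote. We stop any run that exceeds ten times the bound on its expected time.

## 5 Complexity

We now show that none of the three qualifications in our guarantees can be removed. The first is that the output is a voting classifier.

**Theorem 3.** *For every $\varepsilon>0$ there is a $q$ such that it is NP-hard to distinguish $\mathrm{MAA}^\star\ge1-\varepsilon$ from $\mathrm{MAA}^\star\le\frac12+\varepsilon$. This holds for TAN classifiers with unit costs and budget $|\mathbf F|-1$.*

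The proof also applies when the threshold must stay fixed, which is the objective of Chen et al. [2015] and Choi et al. [2017]. It reduces from Subset Sum, and so uses parameters with polynomially many bits.

The second qualification is the exclusion of some thresholds when there are hidden variables.

**Theorem 4.** *There is a $q$ such that, for every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{MAA}^\star=1$ from $\mathrm{MPA}^\star\le\frac12+\varepsilon$. This holds with binary features, unit costs and $T=\frac12$, for networks consisting of a hidden Markov chain with the features and the class as leaves.*

The third is the running time. The randomized exponential time hypothesis (ETH) asserts that bounded-error algorithms for 3SAT need time exponential in the number of variables [Impagliazzo and Paturi, 2001].

**Theorem 5.** *Assume randomized ETH. For every $\varepsilon>0$ and $a\ge1$ there is a $q$ such that no randomized algorithm running in time $2^{O((\log N)^a)}$ distinguishes TAN classifiers with $\mathrm{MAA}^\star\ge1-\varepsilon$ from those with $\mathrm{MPA}^\star\le\frac12+\varepsilon$.*

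The agreement of a given trimmed classifier can be estimated by sampling, so these gaps also limit algorithms that output one. In particular, Theorem 1 cannot be made polynomial, and its power of $\log N$ must grow with the domain size. The instances of Theorem 5 have $Y=C$, so the same is true of Corollary 2.

## 6 Conclusion

On networks of bounded treewidth and domain size, the best re-thresholded trimming is inapproximable, while the maximum potential agreement can be nearly attained in quasi-polynomial time. With hidden variables this holds for most thresholds, and cannot hold for all unless NP has randomized quasi-polynomial algorithms.

These results are theoretical, and the exponents in Algorithm 1 are too large for direct use. Theorem 5 relies on unequal costs. We leave open whether unit costs admit a polynomial-time scheme when there are no hidden variables.

## A Proof of Proposition 1

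We consider only $\mathbf a$ and $\mathbf o$ of positive probability, and all norms are $\ell_1$. Let $u_s=\Pr(\mathbf a\mid s)$ and $y_s=\Pr(s,\mathbf o)$. By (T2), $\Pr(s,\mathbf a,\mathbf o)=u_sy_s$.

We first lift very small likelihoods. Put
$$u_s^+=\frac{u_s}{\|u\|}+\delta,\qquad \pi_s^+=\frac{u_s^+y_s}{\langle u^+,y\rangle}.$$
When $\langle u,y\rangle>0$, the vector $\pi^+$ is a mixture of the true posterior and $y/\|y\|$. The weight of the latter is
$$\frac{\delta\|y\|}{\langle u^+,y\rangle}\le\frac{\delta\|u\|\|y\|}{\langle u,y\rangle}.$$
Since $\Pr(\mathbf a,\mathbf o)=\langle u,y\rangle$, we get
$$\mathbb E\sum_s|\pi_s^+-\Pr(s\mid\mathbf A,\mathbf O)|\le2\delta\sum_{\mathbf a}\|u\|\sum_{\mathbf o}\|y\|\le2D\delta.$$

Next we remove the division. Let $\kappa_s$ be the least power of two that is at least $u_s^+$. It is one of the $k+2$ numbers $2^{-k},\dots,2$. Call the vector $\kappa$ the *cell* of $\mathbf a$, and put
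$$z_s=\frac{u_s^+}{\kappa_s},\qquad\omega_s=\frac{\kappa_sy_s}{\langle\kappa,y\rangle},\qquad\rho=\langle\omega,z\rangle.$$
Each $z_s$ lies in $(\frac12,1]$ and $\omega$ is a probability vector, so $\rho\in(\frac12,1]$. Moreover $\pi_s^+=\omega_sz_s/\rho$. Define
$$\pi_s=\omega_sz_s\sum_{i<k}(1-\rho)^i=\pi_s^+\big(1-(1-\rho)^k\big).$$
Then $(1-\delta)\pi_s^+\le\pi_s\le\pi_s^+$, which gives the three stated properties.

Within one cell, $\pi_s$ is a polynomial in $z$ of degree at most $k$. Its coefficients depend only on the cell and on $y$, and their absolute values sum to at most $\sum_{i<k}2^i<2^k$. We take the $m_j$ to be the functions
$$[\mathbf a\text{ has cell }\kappa]\prod_sz_s^{\alpha_s},\qquad 0\le\alpha_s\le k,$$
and the $\lambda_{s,j}$ to be the matching coefficients. There are at most $J$ such functions. ∎

## B Proof of Proposition 2

Let
$$t_s(\mathbf a,\mathbf o)=\sum_b\mathbb E[\varphi_b\mid\mathbf a,s]\;\mathbb E[\psi_b\mid\mathbf o,s].$$
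If $\Pr(\mathbf a,\mathbf o,s)>0$, then (T2) gives $t_s=\mathbb E[h_v\mid\mathbf a,\mathbf o,s]$. Otherwise one of $(\mathbf a,s)$ and $(\mathbf o,s)$ is null, and $t_s=0$. Hence $|t_s|\le1$ and
$$\mathbb E[h_v\mid\mathbf a,\mathbf o]=\sum_s\Pr(s\mid\mathbf a,\mathbf o)\,t_s.$$

Put $g=\sum_s\pi_st_s$. By Proposition 1 and Definition 3, we have $|g|\le1$ and $\mathbb E|g-\mathbb E[h\mid\mathbf A,\mathbf O]|=O(\delta)$. As $p$ is Lipschitz on $[-1,1]$,
$$|\Phi(\mathbf A\cup\mathbf O)-\mathbb E\,p(g)|=O(\delta).$$

Now
$$g=\sum_{j,b,s}\xi_{j,b,s}(\mathbf a)\cdot\lambda_{s,j}(\mathbf o)\,\mathbb E[\psi_b\mid\mathbf o,s].$$
Expanding gives $p(g)=\sum_\sigma\Xi_\sigma(\mathbf a)\,c_\sigma(\mathbf o)$. Here $\sigma$ ranges over sequences of at most $r$ triples $(j,b,s)$, and $\Xi_\sigma$ is the corresponding product of functions $\xi$. The functions $c_\sigma$ do not depend on $\mathbf A$, and they have a known quasi-polynomial bound. By (T2),
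$$\mathbb E\,p(g)=\sum_{s_0,\sigma}\mathbb E[\Xi_\sigma\mid s_0]\cdot\Pr(s_0)\,\mathbb E[c_\sigma\mid s_0].$$
The first factor is an entry of the signature, and the rest defines $\theta$. ∎

## C Proof of Proposition 3

**Running time.** There are quasi-polynomially many rounded signatures, and each node has at most two children. So all lists have quasi-polynomial size, even before pruning. By Hoeffding's inequality and a union bound, quasi-polynomially many fresh samples per estimate make all estimates accurate with probability $1-o(1)$. Assume that they are.

**The root list.** Start with a feasible $\mathbf S$ of maximum MPA, and follow the order of the algorithm. We keep $\mathbf S$ feasible, with $\mathbf S\cap\mathbf I_u\in\mathcal L_u$ for every processed node $u$ whose parent is unprocessed.

When $v$ is processed, (T1) shows that step 1 generates $\mathbf S\cap\mathbf I_v$. If $v$ is not the root, replace this part of $\mathbf S$ by the set kept for its rounded signature. The cost does not increase, and no disjoint interior is affected. The two true signatures differ by at most $3\Delta$ in each entry. By Proposition 2, $\Phi(\mathbf S)$ changes by at most $3\Delta\Lambda+O(\delta)=O(\delta)$.

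We end with a member $\mathbf S^\circ$ of the root list, having changed $\Phi$ by $O(n\delta)=o(1)$. Every subset satisfies
$$|2\,\mathrm{MPA}(\mathbf S)-1-\Phi(\mathbf S)|\le\mathbb E|h-Y|+\varepsilon.$$
Therefore $\mathrm{MPA}(\mathbf S^\circ)\ge\mathrm{MPA}^\star-\mathbb E|h-Y|-\varepsilon-o(1)$.

**Voting.** Given the kept features, let $g$ be the conditional mean of $Y$ and $\hat g$ the mean of the votes. A vote against the sign of $g$ loses $|g|$ in agreement, and it occurs only if $|g|\le|\hat g-g|$. The expected loss is thus at most $\mathbb E|\hat g-g|\le\varepsilon$. The final selection loses at most a further $2\varepsilon$. ∎

## D Proof of Proposition 4

We use the concentration inequality of Esseen [1968]. If $Z_1,\dots,Z_m$ are independent, $Z_i^\circ$ are independent copies, and $\sigma>0$, then for an absolute constant $A$,
$$\sup_\theta\Pr\Big(\big|\textstyle\sum_iZ_i-\theta\big|\le\sigma\Big)\le A\Big(\sum_i\mathbb E\min\{(Z_i-Z_i^\circ)^2/\sigma^2,\,1\}\Big)^{-1/2}.\tag{1}$$

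Translate each $Z_i$ to have median 0. Let $R=\eta^{-2/3}$ and
$$V(\sigma)=\sum_i\mathbb E\min\{Z_i^2/\sigma^2,1\}.$$
On $(0,\infty)$ this function falls continuously from $m$ to 0. If $m>R$, choose $\sigma$ with $V(\sigma)=R$. Otherwise put $\sigma=0$. In both cases $\sum_i\Pr(|Z_i|>\sigma)\le R$.

Call an interval *small* if it lies in $[-\sigma,\sigma]$, and *large* otherwise. We first redraw the variables in large intervals, one at a time. We then redraw those in small intervals, all together. Every step preserves the joint law of the variables.

**Large intervals.** A bounded large interval $[a,b)$ has $b>\sigma$ or $a<-\sigma$. So every large interval of $Z_i$ has mass at most $\eta\Pr(|Z_i|>\sigma)+\eta/n$.

Given the other variables, redrawing $Z_i$ changes the outcome only if $Z_i$ lies in the one interval containing $\theta-\sum_{j\ne i}Z_j$. Summing over $i$, this phase changes the outcome with probability at most $\eta(R+1)$.

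**Small intervals.** These exist only if $\sigma>0$. Let $\chi_i$ be the change in $Z_i$ during this phase. The $\chi_i$ are independent and bounded, with mean zero.

Let $G_i(t)=\Pr(Z_i\ge t)$ for $t\ge0$, and $G_i(t)=\Pr(Z_i<t)$ for $t<0$. On a bounded interval $I$ of the partition, fineness gives $\Pr(Z_i\in I)\le\eta G_i(t)$ for all $t\in I$. Also, every interval satisfies $|I|^2\le2\int_I2|t|\,dt$. Hence
$$\mathbb E\chi_i^2\le\sum_{I\text{ small}}\Pr(Z_i\in I)\,|I|^2\le2\eta\int_{-\sigma}^{\sigma}2|t|\,G_i(t)\,dt=2\eta\,\mathbb E\min\{Z_i^2,\sigma^2\}.$$
By Chebyshev's inequality, $|\sum_i\chi_i|>\sigma$ with probability at most $2\eta R$.

Outside this event, the outcome changes only if $|\sum_iZ_i-\theta|\le\sigma$. Given $Z_i$, the copy $Z_i^\circ$ has the opposite sign with probability $\frac12$, and then $|Z_i-Z_i^\circ|\ge|Z_i|$. So the sum on the right of (1) is at least $R/2$.

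The total probability is at most $\eta(3R+1)+A\sqrt{2/R}=O(\eta^{1/3})$. ∎

## E Proof of Proposition 5

**An additive score.** If $T=0$, then $Y$ is constant, so assume $T>0$. All posteriors are rationals with polynomially many bits. We can therefore lower $T$ slightly, changing no decision, so that it is at distance at least $2^{-\mathrm{poly}(N)}$ from 0, from 1 and from every posterior. Then $Y$ is the sign of
$$\log\frac{(1-T)\Pr(C=+1,\mathbf f)}{T\,\Pr(C=-1,\mathbf f)}.$$
Without hidden variables, this is a constant plus one term per conditional probability table.

In this score only, replace zero entries by a sufficiently small $2^{-\mathrm{poly}(N)}$. Round the logarithms to polynomially many bits, assign each term to a bag containing its variables, and rescale. We obtain rational functions $\ell_v$ of the bags such that $Y=\mathrm{sign}\sum_v\ell_v$ and $|\sum_v\ell_v|>n$ almost surely.

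Let $W_v=\ell_v+U_v$, with independent $U_v$ uniform on $[0,1]$. Let $Z_v$ be the sum of the $W_u$ over the subtree of $v$. Then $Y=\mathrm{sign}\,Z_{\rm root}$. Let $\mu_{v,s}$ be the law of $Z_v$ given $\partial v=s$. It has density at most 1 and can be sampled directly from the network. Bits of uniform variables are generated only as comparisons require them.

**Fine partitions.** Let $d$ be the depth of the tree, and let $\eta$ be a small constant multiple of $(\varepsilon/(d+1))^3$. Put $\zeta=\eta/(2n)$. Choose $\rho\in[1+\eta/4,\,1+\eta/2]$ so that the sequence $\zeta,\zeta\rho,\zeta\rho^2,\dots$ hits $\frac12$. As *levels*, take its terms up to $\frac12$ and their reflections about $\frac12$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomially many samples give rational cut points at which the distribution function of $\mu_{v,s}$ is within $\eta\zeta/16$ of these levels. This succeeds for all $v,s$ with probability $1-o(1)$.

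For consecutive levels $t<t'$, let $\tau=\min\{t,1-t'\}\ge\zeta$, so that $t'-t=(\rho-1)\tau$. The corresponding interval has mass between $\eta\zeta/8$ and $\frac58\eta\tau$. Each of the two tails beside it has mass at least $\frac{15}{16}\tau$. The unbounded intervals have mass between $\zeta/2$ and $2\zeta$.

The partition is therefore $\eta$-fine, with $O(\log^4N)$ intervals. Rejection sampling from any one interval takes expected polynomial time.

**The simulation.** Given values of all network variables, process the tree from the leaves up. Node $v$ computes
$$\hat Z_v=W_v+\sum_{u\text{ child of }v}\tilde Z_u.$$
If $v$ is not the root and its boundary is in state $s$, its *message* is the index of the interval of $\mu_{v,s}$ that contains $\hat Z_v$. The value $\tilde Z_v$ is a fresh draw from $\mu_{v,s}$ conditioned on that interval. Let $h$ be the expectation of $\mathrm{sign}\,\hat Z_{\rm root}$ given the network variables.

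**Claim 1.** *For non-root $v$, given $\partial v=s$, both $\hat Z_v$ and $\tilde Z_v$ have law $\mu_{v,s}$.*

We use induction from the leaves. Condition on the bag of $v$. By (T2) and the induction hypothesis, the children's $\tilde Z_u$ are independent and have the same laws as their $Z_u$. The $Z_u$ are also independent. So $\hat Z_v$ has the same conditional law as $Z_v$, and this persists when we condition only on $\partial v$. Redrawing within an interval preserves that law. This proves the claim.

**Accuracy.** Put
$$\Sigma_j=\sum_{\mathrm{depth}(u)<j}W_u+\sum_{\mathrm{depth}(v)=j}\hat Z_v.$$
Then $\Sigma_d=Z_{\rm root}$ and $\Sigma_0=\hat Z_{\rm root}$. Moreover, $\Sigma_{j-1}$ is obtained from $\Sigma_j$ by replacing each $\hat Z_v$ with $\tilde Z_v$.

Condition on all variables outside the interiors at depth $j$, and on the $U_u$ at smaller depths. The first sum is then fixed. By (T2) and Claim 1, the terms of the second are independent with laws $\mu_{v,s}$. Proposition 4 shows that $\Sigma_j$ and $\Sigma_{j-1}$ differ in sign with probability $O(\eta^{1/3})$. Hence $\mathbb E|h-Y|=O(d\eta^{1/3})$, which is at most $\varepsilon$.

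**Separability.** Let $\varphi_b$ be the probability, given $\mathbf I_v\cup\partial v$, that $v$ sends message $b$. Running the simulation on the subtree tosses this coin. Let $\psi_b\in[-1,1]$ be the expected final sign when $\tilde Z_v$ is drawn from interval $b$. The rest of the simulation reads no variable of $\mathbf I_v$, so $\psi_b$ does not depend on them. Finally, $h=\sum_b\varphi_b\psi_b$ exactly. ∎

## F Proof of Proposition 6

Choose a polynomial $P:[-1,1]\to[-1,1]$, depending only on $\varepsilon$ and $\gamma$, that is within $\varepsilon$ of $\mathrm{sign}(t)$ for $|t|\ge\gamma$. Then $h=P(\Pr(c\mid\mathbf F)-T)$ has the stated error.

For non-root $v$, apply Proposition 1 with $\mathbf A=\mathbf F\cap\mathbf I_v$ and $\mathbf O=\mathbf F\setminus\mathbf I_v$. Since $C\in\partial v$, we may define
$$h_v=P\Big(\sum_{s:\,C=+1}\pi_s-T\Big).$$
The argument lies in $[-1,1]$, where $P$ is Lipschitz. So $|h_v|\le1$ and $\mathbb E|h-h_v|=O(\delta)$.

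Expanding $P$ gives the required sum. The $\varphi_b$ are the products of at most $\deg P$ functions $m_j$. Their coefficients are quasi-polynomially bounded functions of $\mathbf o$. ∎

## G Proof of Theorem 3

Auxiliary notation in the remaining appendices is local, and we assume $\varepsilon<\frac14$ is rational.

Given integers $a_1,\dots,a_m$, it is NP-hard to decide whether $a(R)=\sum_{i\in R}a_i$ vanishes for some nonempty $R\subseteq\{1,\dots,m\}$. To see this, append the negated target to a Subset Sum instance with positive numbers.

Let $a_0=-\sum_{i\ge1}a_i$, and fix an even $q\ge1/\varepsilon$. Put
$$A=q\Big(1+\sum_{i\ge0}|a_i|\Big),\qquad\rho=\frac{\varepsilon}{8m},\qquad\tau=\frac{\rho}{A^2}.$$
The class is uniform and $T=\frac12$. The features are $Z\in\{\pm1,\pm3,\dots,\pm(q-1)\}$, $G\in\{\pm1\}$ and $X_1,\dots,X_m\in\{0,1\}$. They form a TAN with
$$\Pr(z\mid C)=\frac{1+C\tau a_0z}{q},\qquad\Pr(g\mid z,C)=\frac{1+C\tau g\,\mathrm{sign}(z)/2}{2},$$
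$$\Pr(X_i=0\mid z,C)=(1-\rho)(1+C\tau a_iz).$$
These are valid distributions because $\tau A\le\rho$.

Call the $2q$ instances with all $X_i=0$ *typical*. Each has probability at least
$$\frac{(1-m\rho)(1-\tau A)}{2q}\ge\frac{1-\varepsilon/4}{2q}.$$

Suppose we drop exactly the $X_i$ with $i\in R$. For $|x|\le\frac12$ we have $|\frac12\ln\frac{1+x}{1-x}-x|\le|x|^3$. So on a typical instance, the log-odds divided by $2\tau$ is within $\tau^2A^3\le\frac14$ of
$$\tfrac12\,g\,\mathrm{sign}(z)-z\,a(R).\tag{2}$$
Taking $R=\emptyset$ shows that $Y=g\,\mathrm{sign}(z)$ on typical instances.

**Case 1:** some nonempty $R$ has $a(R)=0$. Dropping it and keeping the threshold preserves every typical decision. So $\mathrm{MAA}^\star\ge1-\varepsilon$.

**Case 2:** there is no such $R$. A classifier that drops $Z$ or $G$ is wrong on half of the typical instances.

Any other feasible subset drops a nonempty $R$, with $|a(R)|\ge1$. By (2), both scores for a given $z$ lie within $\frac34$ of $-z\,a(R)$. These centers are at least 2 apart. A threshold therefore separates the two instances of at most one $z$, and errs on at least $q-1$ typical instances.

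Either way, the disagreement is at least $(1-\varepsilon/4)(q-1)/(2q)\ge\frac12-\varepsilon$. ∎

## H A Block for Label Cover

A Label Cover instance is a bipartite graph with edges $1,\dots,m$ and no isolated vertices. Each edge $e=(u,v)$ carries a map $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices *satisfies* $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

For every $\nu>0$ there are a constant alphabet $\Sigma$ and a polynomial-time reduction from 3SAT with the following guarantee [Arora et al., 1998; Raz, 1998]. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than $\nu m$ edges.

A *block* has a secret $b\in\{\pm1\}$ and two pointers, $L\in\{0,\dots,m\}$ and $R\in\{1,\dots,m+1\}$. The values $0$ and $m+1$ point to no edge. It also has independent uniform signs $r_\beta$ for $\beta\in\Sigma$. Its features are of two kinds.

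- The *pointer features* are $[L=e]$ and $[R=e]$, for each edge $e$.
- There is a *label feature* $X_{u,\alpha}$ for each vertex $u$ and label $\alpha$. At the left endpoint $u$ of edge $L$, we set $X_{u,\alpha}=b\,r_{\pi_L(\alpha)}$. At the right endpoint $v$ of edge $R$, we set $X_{v,\beta}=r_\beta$. All other label features are fresh uniform signs.

A feature set *covers* $e=(u,v)$ if it contains both $X_{u,\alpha}$ and $X_{v,\pi_e(\alpha)}$ for some $\alpha$.

**Claim 2.** *Condition on $L=R=e$. A set that covers $e$ determines $b$. A set that does not cover $e$ has the same law for both values of $b$.*

In the first case, $b$ is the product of the two covering features. In the second, negate $b$ together with all signs $r_{\pi_e(\alpha)}$ for which $X_{u,\alpha}$ is kept. No kept feature changes.

**Claim 3.** *Suppose $L$, $R$ and $b$ are independent given a mode variable with constantly many values. Then the block is generated by a time-inhomogeneous Markov chain of length $O(m)$ with constantly many states, and each feature is a function of one chain variable.*

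The chain first draws the mode, $b$ and the $r_\beta$. It then visits the left vertices, followed by the right vertices. At a vertex it goes through the incident edges. For each one it decides whether the relevant pointer equals that edge, using the conditional probability given that the pointer has not yet been placed. It then emits the label features of the vertex.

The state holds the mode, $b$, the $r_\beta$, the map $\pi_L$ and the current output. It also records whether the pointer has been placed, and whether this happened at the current vertex. It never stores a pointer's value. ∎

## I Proof of Theorem 4

Take $\nu=\frac12$. We amplify a small error by taking the parity of independent blocks.

In each block, let $L$, $R$ and $b$ be independent and uniform. Add a hidden sign $z$ whose mean, given $L,R,b$ and the block's features, is
$$\frac{(L-R)^2+b/2}{5(m+1)^2}.\tag{3}$$
This needs only constantly many more states. Choose uniformly one of the five terms $L^2,\ R^2,\ -LR,\ -LR,\ b/2$. After division by $(m+1)^2$, the term has the form $x(L,b)\,y(R)$ with both factors in $[-1,1]$. Draw a sign of mean $x$ at the step that determines $L$, and a sign of mean $y$ at the step that determines $R$. Let $z$ be their product.

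Concatenate $M$ independent blocks and let $C=\prod_iz_i$. The chain carries the running product, and all chain variables are hidden. Put $T=\frac12$. Let $K$ be $2m$ plus the number of vertices, and set the budget to $MK$.

Write $\mathbf S_i$ for the part of $\mathbf S$ in block $i$. Then $\mathbb E[C\mid\mathbf S]=\prod_i\mathbb E[z_i\mid\mathbf S_i]$. Let $y_i=b_i$ if $L_i=R_i$, and $y_i=1$ otherwise.

Suppose $\mathbf S_i$ contains all pointer features and covers all edges. By (3) and Claim 2, $\mathbb E[z_i\mid\mathbf S_i]$ is then nonzero and has sign $y_i$. In particular, $Y=\prod_iy_i$.

**Case 1:** the formula is satisfiable. In every block, keep the pointer features and the label features of a satisfying labeling. This set is feasible and reproduces $Y$ exactly at threshold $\frac12$.

**Case 2:** the formula is unsatisfiable. A feasible set keeps at most $K$ features in at least $M/(K+1)$ blocks. Each such block either misses a pointer feature or leaves an edge uncovered. Otherwise it would keep exactly one label per vertex, and these labels would satisfy every edge.

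Let $e=(u,v)$ be the edge concerned. We pair the event $\{L=R=e,\ b=-1\}$, on which $y_i=-1$, with an event on which $y_i=1$.

- If $e$ is uncovered, use $\{L=R=e,\ b=1\}$.
- If $[L=e]$ is missing, use $\{L=0,\ R=e,\ b=-1,\ X_{u,\alpha}=-r_{\pi_e(\alpha)}\text{ for all }\alpha\}$.
- If $[R=e]$ is missing, use $\{L=e,\ R=m+1,\ b=-1,\ X_{v,\beta}=r_\beta\text{ for all }\beta\}$.

The kept features have the same conditional law on the two events. Each event has probability at least $p_0=2^{-|\Sigma|-1}(m+1)^{-2}$. So every predictor of $y_i$ from $\mathbf S_i$ errs with probability at least $p_0$. By independence of the blocks,
$$2\,\mathrm{MPA}(\mathbf S)-1=\prod_i\mathbb E\big|\mathbb E[y_i\mid\mathbf S_i]\big|\le(1-2p_0)^{M/(K+1)}.$$
A polynomial $M$ makes this at most $2\varepsilon$. ∎

## J Proof of Theorem 5

Here we let competing explanations of the pointers test whether $L=R$. Constantly many explanations suffice, at the price of making equality rare.

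Put $\lambda=\lceil\ln(2/\varepsilon)\rceil$, $t=\lceil24\lambda/\varepsilon\rceil$ and $\nu=t^{-3}$. A formula with $n$ variables yields a Label Cover instance with $m\le n^{c_0}$ edges, for a constant $c_0$. We may assume that $m$ is large.

Let $d=\lceil2ac_0\rceil$, $\ell=\lceil m^{1/d}\rceil$ and $Q=m^2$. Assign distinct points $p(e)\in\{1,\dots,\ell\}^d$ to the edges.

**The blocks.** A block has a mode $H$, which is either $0$ or a pair $(j,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$. Both pointers always point to edges. Independently of $C$,
$$\Pr(H=0,\,L=e,\,R=e')=\kappa,$$
$$\Pr(H=(j,\sigma),\,L=e,\,R=e')=\kappa\,Q^{2\sigma(p_j(e)-p_j(e'))-1}.$$
The normalizing constant satisfies $m^2\le1/\kappa\le2^{O(\ell\log m)}$. The secret equals $C$ if $H=0$, and is a fresh uniform sign otherwise. Given $H$ and $C$, the pointers and the secret are independent, so Claim 3 applies.

Equal pointers satisfy
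$$\Pr(H\ne0,\ L=R=e)=2d\kappa/Q.\tag{4}$$
If $e\ne e'$, some nonzero mode has exponent at least 1. Therefore
$$\theta(e,e'):=\Pr(H=0\mid L=e,R=e')\le1/Q.\tag{5}$$

**The instance.** Let $C$ be uniform. Concatenate $M=\lceil\lambda/(\kappa m)\rceil$ blocks, independent given $C$. Note that $\lambda\le M\kappa m\le2\lambda$.

Begin the chain with a copy of $C$. Make all chain variables features, and make $C$ a parent of every feature. The result is a TAN whose domain size depends only on $\varepsilon$ and $a$. With $T=\frac12$ we have $Y=C$. So the MAA and the MPA of a subset both equal its Bayes accuracy.

The budget is $2mM+\frac12$. Chain variables cost more than the budget. A label feature costs the degree of its vertex. Each pointer feature costs $1/(4mM)$, so that together they cost $\frac12$.

**Case 1:** the formula is satisfiable. Keep all pointer features, and a satisfying labeling in every block. This is feasible. Predict the secret of the first block with $L=R$.

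The prediction can fail in two ways. No block may have both $H=0$ and $L=R$, which has probability $(1-\kappa m)^M\le\varepsilon/2$. Or some block may have $H\ne0$ and $L=R$, which by (4) has probability at most $4\lambda d/Q$. Hence $\mathrm{MAA}^\star\ge1-\varepsilon$.

**Case 2:** the formula is unsatisfiable. Take a feasible $\mathbf S$. Its label features have integer cost, hence cost at most $2mM$. We may add all pointer features, since this cannot lower the accuracy.

The *load* of an edge in a block is the number of kept label features at its endpoints. The loads sum to the cost of the label features. So at most $2mM/t$ block–edge pairs have load above $t$.

Within a block, choose a uniformly random kept label at each vertex that has one. This satisfies each covered edge of load at most $t$ with probability at least $t^{-2}$. Hence the block has at most $t^2\nu m=m/t$ such edges.

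In total, at most $3mM/t$ block–edge pairs are covered. Let $E$ be the event that some block has $L=R=e$ for an edge $e$ covered in that block. By (4),
$$\Pr(E)\le\frac{3mM}{t}\,\kappa\Big(1+\frac{2d}{Q}\Big)\le\frac{12\lambda}{t}\le\frac\varepsilon2.$$

Now condition on any values of all the pointers for which $E$ fails. The class is still uniform, and the blocks are still independent given $C$. By Claim 2, blocks with $L=R$ carry no information about $C$.

Any other block $i$ depends on $C$ only through its secret, whose conditional mean is $\theta_iC$ with $\theta_i=\theta(L_i,R_i)$. Bounding relative entropy by $\chi^2$-divergence gives $I(C;b_i)\le\theta_i^2$ in nats. Mutual information is subadditive over conditionally independent observations. By the inequalities of Pinsker and Jensen, the conditional Bayes accuracy is therefore at most
$$\frac12+\Big(\frac12\sum_{i:L_i\ne R_i}\theta_i^2\Big)^{1/2}.$$
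Since $\Pr(L=e,R=e')=\kappa/\theta(e,e')$, inequality (5) gives
$$\mathbb E\sum_{i:L_i\ne R_i}\theta_i^2=M\sum_{e\ne e'}\kappa\,\theta(e,e')\le\frac{M\kappa m^2}{Q}\le\frac{2\lambda}{m}.$$
By Jensen's inequality again,
$$\mathrm{MPA}(\mathbf S)\le\frac12+\frac\varepsilon2+\sqrt{\lambda/m}\le\frac12+\varepsilon.$$

**Size.** The instance has size $N\le2^{O(\ell\log m)}$ and can be built within a time bound of the same form. Since $\ell=O(n^{1/(2a)})$, we have $(\log N)^a=O(\sqrt n\,\log^an)$. An algorithm as in the theorem would thus decide 3SAT in randomized time $2^{o(n)}$, contradicting randomized ETH. ∎
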